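\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\upsub}{\mathbin{\overline{\ominus}}}
\newcommand{\losub}{\mathbin{\underline{\ominus}}}
\newcommand{\vep}{\varepsilon}
\newcommand{\up}{^{\uparrow}}

\begin{document}

\title{Stability Intervals and Stability Boxes in Discrete Optimization\\
with Arbitrary Generalized Addition Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the stability of an optimal solution $S^*$ to the problem
$$\bigoplus_{y\in S}C(y)\to\min\quad\mbox{over}\quad S\in\CS,$$
where $\CS$ is a family of subsets of a finite set, $C$ is a cost function and $\oplus$ is an
{\sf A}-operation in the sense of Chistyakov and Pardalos. Their theory concerns the change of
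one cost, and most of it requires $\oplus$ to be strict or to be the maximum. We remove both
restrictions. For every {\sf A}-operation we find the exact stability interval of every cost
and construct an invariant tolerance function. We then let all costs vary independently in
given intervals, and determine the exact worst-case number of cost functions from this box that
have to be tested to certify a solution with $k$ elements. It equals
$\binom{k}{\lfloor k/2\rfloor}$ if $u\oplus u$ is idempotent for some nonidempotent $u$.
Otherwise it equals the smaller of $k$ and the number of idempotents. If the tests may be adaptive
and may leave the box, the exact number is $1$, $k$ or $\binom{k}{\lfloor k/2\rfloor}$,
depending on $\oplus$. Finally, we exhibit a polynomially solvable problem of the above form for
which it is strongly coNP-complete to verify a lower bound on the stability radius.

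\medskip\noindent
{\em MSC:} Primary 90C31; secondary 90C27, 90C60.
\end{abstract}

\section{Introduction.}

This paper deals with the discrete optimization problem
\begin{equation}\label{e:DO}
F_C(S)=\bigoplus_{y\in S}C(y)\to\min,\qquad S\in\CS.
\end{equation}
Here $\CS$ is a family of nonempty subsets (trajectories) of a finite set $X$, the function $C$
assigns costs to the elements of $X$, and $\oplus$ is an {\sf A}-operation. Roughly speaking, this
means a continuous, associative, commutative and monotone operation on the half-line; the sum, the
product and the maximum are examples. Given an optimal solution $S^*$, we ask which changes of the
costs keep it optimal.

For these three classical operations much is known. Tolerances of single costs are evaluated in
\cite{GJM,Libura,TJ}. Set tolerances, which measure simultaneous changes, are treated for all three
operations by J\"ager and Turkensteen \cite{JT}, and for the sum by J\"ager and Panasenko
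\cite{JP}. If each cost ranges over an interval, then for the sum it suffices to test $S^*$ against
one worst-case cost function (\cite{YKP}, \cite[Theorem~1]{Prol}). For the maximum one raises one
cost at a time (cf.\ \cite{Aver}). Chakravarti and Wagelmans \cite{CW} showed that the stability
radius of a min-sum or min-max problem is computable in polynomial time if the problem itself is
polynomially solvable.

General {\sf A}-operations were brought into sensitivity analysis by Chistyakov and Pardalos
\cite{CP}. They settled the change of one cost $C(x)$ with $x\notin S^*$. For $x\in S^*$ they
compared $S^*$ with the trajectories avoiding $x$ and estimated the resulting threshold from both
sides. They proved that this threshold is the true limit of stability when $\oplus$ is strict or is
the maximum \cite[Theorem~4.7]{CP}. For the same operations they gave sufficient conditions under
which $C(x)$ may be lowered freely \cite[Theorem~5.4]{CP}. Their tolerance function is defined for
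strict operations only, and they left the general nonstrict case open.

We first complete this theory. Theorem~\ref{t:int} gives both ends of the stability interval without
any strictness assumption. It shows that the two estimates from \cite[Theorem~4.7(b)]{CP} always
coincide, and it replaces the sufficient conditions for lowering a cost by a criterion.
Theorem~\ref{t:tol} extends the tolerance function to the nonstrict case.

Our main result, Theorem~\ref{t:box}, concerns simultaneous changes of all costs. It determines
exactly, for every {\sf A}-operation and every $k=|S^*|$, how many problems \eqref{e:DO} have to be
solved in the worst case to decide whether $S^*$ is optimal on a whole box of cost functions. The
dividing line is not strictness but {\em saturation\/}: the existence of a nonidempotent $u$ for
which $u\oplus u$ is idempotent. Without saturation at most $k$ problems suffice. With saturation
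the number is $\binom{k}{\lfloor k/2\rfloor}$, although each single cost is still governed by a
closed formula. Moreover, the theorem of Chakravarti and Wagelmans does not extend to all
{\sf A}-operations unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{t:hard}). We rely on two classical
tools: the ordinal sum theorem of Mostert, Shields and Ling \cite{Ling,MS} and the chain
decomposition of the Boolean lattice \cite{BTK}.

Section~\ref{s:A} describes the structure of {\sf A}-operations, and Section~\ref{s:OP} fixes the
notation for optimization problems. Stability intervals are found in Section~\ref{s:int} and
tolerance functions in Section~\ref{s:tol}. Section~\ref{s:box} is devoted to boxes and
Section~\ref{s:rad} to the stability radius.

\section{{\sf A}-operations and their idempotents.}\label{s:A}

In this section we recall the definitions from \cite{CP} and find out exactly when cancellation fails.

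\subsection{Definition.}
Let $\oplus$ be a continuous, associative and commutative operation on $[0,\infty)$ that is
nondecreasing in each variable. It is an {\em {\sf A}-operation of addition\/} on
$\Rb^+=[0,\infty)$ if $0\oplus v=v$ for all $v$. It is an {\em {\sf A}-operation of
multiplication\/} on $\Rb^+=(0,\infty)$ if $\Rb^+$ is closed under $\oplus$, there is a neutral
element $e>0$, and for each $v>0$ we have $0\oplus v=0$ and $u\oplus v\to\infty$ as $u\to\infty$.
As in \cite[Convention~2.4]{CP}, every {\sf A}-operation is of one of these two kinds. It is
{\em strict\/} if $u\mapsto u\oplus v$ is strictly increasing for each $v\in\Rb^+$.

We denote the set of {\em idempotents\/} by
$$I=\{u\in\Rb^+:u\oplus u=u\}.$$
We call $\oplus$ {\em saturating\/} if $u\oplus u\in I$ for some $u\in\Rb^+\setminus I$, and
{\em nonsaturating\/} otherwise.

\subsection{Operations of multiplication.}\label{ss:mult}
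Let $\oplus$ be an operation of multiplication and $v>0$. By the intermediate value theorem,
$u\oplus v=e$ for some $u>0$, so $(\Rb^+,\oplus)$ is a group. Hence $\oplus$ is strict, $I=\{e\}$,
and $\oplus$ is nonsaturating. For single costs these operations are therefore fully covered by
\cite{CP}. {\em From here through Section~\ref{s:tol}, $\oplus$ is an operation of addition.}

\subsection{Subtractions.}
The upper subtraction $w\upsub v$, where $0\le v\le w$, and the lower subtraction $w\losub v$, where
$v,w\ge0$, are defined by
\begin{equation}\label{e:sub}
\{u\ge0:u\oplus v\le w\}=[0,\,w\upsub v],\qquad
\{u\ge0:u\oplus v\ge w\}=[w\losub v,\,\infty).
\end{equation}
Since $u\oplus v\ge\max\{u,v\}$, the continuous map $u\mapsto u\oplus v$ sends $[0,\infty)$ onto
$[v,\infty)$. Thus $w\losub v\le w\upsub v$ for $v\le w$, with equality if $\oplus$ is strict.
Also, $w\losub v=0$ iff $w\le v$.

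\subsection{Ordinal sums.}\label{ss:ord}
The set $I$ is closed and contains $0$. Its complement in $[0,\infty)$ is a union of disjoint open
intervals $K=(\alpha,\beta)$ with $\alpha\in I$ and $\beta\in I\cup\{\infty\}$, which we call
{\em components}. Put $u\oplus\infty=\infty$. Because $u\oplus v\ge\max\{u,v\}$, the extended
operation is continuous on $[0,\infty]$, so it is a continuous triangular conorm up to a change of
scale. The theorem of Mostert, Shields and Ling (\cite{Ling,MS}; see \cite[Chapter~5]{KMP}) then
states the following.

\smallskip
{\em If $u$ and $v$ do not lie in a common component, then $u\oplus v=\max\{u,v\}$. Every component
$K=(\alpha,\beta)$ has a continuous strictly increasing generator $g=g_K:[\alpha,\beta]\to[0,\infty]$
with $g(\alpha)=0$ and $g(u\oplus v)=\min\{g(u)+g(v),g(\beta)\}$ for all $u,v\in[\alpha,\beta]$.}
\smallskip

We extend $g$ by zero to $[0,\alpha]$. Then
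\begin{equation}\label{e:gen}
g(u_1\oplus\dots\oplus u_n)=\min\{g(u_1)+\dots+g(u_n),\,g(\beta)\}
\quad\mbox{for}\quad u_1,\dots,u_n\in[0,\beta].
\end{equation}
We call $K$ {\em saturating\/} if $g(\beta)<\infty$ and {\em strict\/} otherwise. A saturating
component is bounded, because $\oplus$ takes finite values. By \eqref{e:gen}, the operation is
saturating iff it has a saturating component. We will use two direct consequences of the theorem:
\begin{itemize}
\item[(C1)] if $(\alpha,\beta)$ is a strict component, then $[0,\beta)$ is closed under $\oplus$;
\item[(C2)] if $\oplus$ is nonsaturating, then $[0,\vep)$ is closed under $\oplus$ for all
$\vep\in I\cup\{\infty\}$.
\end{itemize}
For $u\ge0$ we write $u\up$ for the least element of $I\cup\{\infty\}$ that is not smaller than $u$.

\subsection{Examples.}\label{ss:ex}
(a) Strict operations, such as $(u^p+v^p)^{1/p}$, are nonsaturating and have $I=\{0\}$.

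(b) The maximum is nonsaturating and has $I=[0,\infty)$. It is the only operation without components.

(c) Let $u\oplus v$ be $u+v-uv$ on $[0,1]^2$, $uv$ on $[1,\infty)^2$, and $\max\{u,v\}$ elsewhere.
This operation is nonstrict and nonsaturating, and $I=\{0,1\}$.

(d) The operation $A_6$ from \cite[Section~2.5]{CP} can be written as
$$A_6(u,v)=\max\bigl\{u,\,v,\,\min\{u+v,1\}\bigr\}.$$
Its only component is $(0,1)$, with $g(u)=u$, so it is saturating.

\medskip
The next lemma is our substitute for the cancellation law. It is an explicit form of the weak
cancellation that is familiar in algebraic optimization \cite{Zim}.

\subsection{Lemma.}\label{l:can}
{\em For $a,b,\gamma\ge0$ we have $\gamma\oplus b<\gamma\oplus a$ iff $b<a$ and $\gamma\oplus b<a\up$.}

\begin{proof}
Both sides are false if $b\ge a$, so let $b<a$ and put $\vep=a\up$. If $\gamma\oplus b\ge\vep$, then
$\gamma\oplus a\le(\gamma\oplus b)\oplus\vep=\gamma\oplus b$. If $\gamma\oplus b<a$, then
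$\gamma\oplus b<\gamma\oplus a$. In the remaining case $a\le\gamma\oplus b<\vep$, so $a$ and
$\gamma\oplus b$ lie in a component $(\alpha,\vep)$. Its generator satisfies $g(b)<g(a)$ and
$g(\gamma\oplus b)<g(\vep)$. Hence \eqref{e:gen} gives
$$g(\gamma\oplus b)=g(\gamma)+g(b)<\min\{g(\gamma)+g(a),g(\vep)\}=g(\gamma\oplus a),$$
and so $\gamma\oplus b<\gamma\oplus a$.
\end{proof}

\section{Optimization problems.}\label{s:OP}

\subsection{Trajectories and optimal solutions.}
Let $X$ be a finite set. A {\em set of trajectories\/} on $X$ is a family $\CS$ of nonempty subsets
of $X$ with $\cup\CS=X$ and $\cap\CS=\varnothing$. For a {\em cost function\/} $C:X\to\Rb^+$ and
$Y\subset X$ we put $F_C(Y)=\bigoplus_{y\in Y}C(y)$, and $F_C(\varnothing)$ is the neutral element.
The optimal value of \eqref{e:DO} is denoted by $f^*$ and the set of optimal solutions by $\CS^*$.

\subsection{Perturbation of one cost.}
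Let $C_{x,\gamma}$ be obtained from $C$ by replacing $C(x)$ with $\gamma$. Put
$$w(x)=\min_{S\in\CS,\ x\notin S}F_C(S),\qquad b(x)=\min_{S\in\CS,\ x\in S}F_C(S\setminus\{x\}).$$
These numbers depend neither on $C(x)$ nor on the choice of an optimal solution. Under $C_{x,\gamma}$
the best trajectory avoiding $x$ costs $w(x)$, and the best trajectory containing $x$ costs
$\gamma\oplus b(x)$. For $S^*\in\CS^*$ we set
$$\Gamma_{S^*}(x)=\{\gamma\ge0:\mbox{$S^*$ is optimal for $C_{x,\gamma}$}\}.$$

\section{Stability intervals.}\label{s:int}

The following theorem describes $\Gamma_{S^*}(x)$ for every operation of addition. Part (d) is
contained in \cite[Lemma~4.5 and Theorem~5.2(a)]{CP} and is included for completeness.

\subsection{Theorem.}\label{t:int}
{\em Let $S^*\in\CS^*$ and $x\in X$, and write $c=C(x)$, $w=w(x)$ and $b=b(x)$.
\begin{itemize}
\item[\rm(a)] If $x\in S^*$ and $a=F_C(S^*\setminus\{x\})$, then $\Gamma_{S^*}(x)=[C^-,C^+]$, where
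$$C^+=w\upsub b=c\oplus(w\upsub f^*),\qquad
C^-=\begin{cases}0&\mbox{if }a=b,\\ a\up\losub b>0&\mbox{if }a>b.\end{cases}$$
In particular, $C^+$ is the same for all optimal solutions containing $x$, and $C(x)$ can be
lowered freely iff $a=b$.
\item[\rm(b)] In case\/ {\rm(a)} we also have $C^+=w\upsub(f^*\upsub c)=w\upsub(f^*\losub c)$.
\item[\rm(c)] The formula $C^+=(c\oplus w)\upsub f^*$ from\/ {\rm\cite[Theorem~4.7(c)]{CP}} is
valid in all problems with the operation $\oplus$ iff $\oplus$ is nonsaturating.
\item[\rm(d)] If $x\notin S^*$, then $\Gamma_{S^*}(x)=[w\losub b,\infty)$.
\end{itemize}}

\begin{proof}
(a) We have $b\le a$ and $f^*\le c\oplus b\le c\oplus a=f^*\le w$. We claim that
\begin{equation}\label{e:any}
c\oplus v=f^*\quad\mbox{implies}\quad w\upsub v=c\oplus(w\upsub f^*).
\end{equation}
Indeed, $c\oplus v\le w$, so $w\upsub v$ is defined and is at least $c$. The numbers $\gamma\ge c$
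are precisely those of the form $c\oplus d$ with $d\ge0$. For such a number
$\gamma\oplus v=d\oplus f^*$, which is at most $w$ iff $d\le w\upsub f^*$. This proves \eqref{e:any}.

Now $\gamma\in\Gamma_{S^*}(x)$ iff $\gamma\oplus a\le w$ and $\gamma\oplus a\le\gamma\oplus b$. By
\eqref{e:any} with $v=a$ and with $v=b$, the first inequality says that $\gamma\le C^+$. The second
always holds if $a=b$. If $a>b$, then by Lemma~\ref{l:can} it is equivalent to
$\gamma\oplus b\ge a\up$. This holds for $\gamma=c$, so $a\up$ is finite, and it fails for
$\gamma=0$. It remains to apply \eqref{e:sub}.

(b) Since $c\oplus a=f^*$, we have $f^*\losub c\le a\le f^*\upsub c$. By monotonicity and
\eqref{e:sub}, both $v=f^*\losub c$ and $v=f^*\upsub c$ satisfy $c\oplus v=f^*$, and \eqref{e:any} applies.

(c) Let $\oplus$ be nonsaturating, and note that $c\le f^*\le w$. If $w\in I$, then
$w\oplus v=w\upsub v=w$ for all $v\le w$, so both sides of the formula equal $w$. Otherwise $w$ lies
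in a strict component $K=(\alpha,\beta)$. By \eqref{e:gen}, for $w'\in K$ and $v\le w'$ the number
$w'\upsub v$ is the point of $[\alpha,\beta)$ at which $g$ equals $g(w')-g(v)$. Hence
$c\oplus(w\upsub f^*)$ and $(c\oplus w)\upsub f^*$ are both the point of $[\alpha,\beta)$ at which
$g$ equals $g(c)+g(w)-g(f^*)$.

If $\oplus$ is saturating, choose $c\notin I$ with $c\oplus c\in I$. Let $X=\{x,y\}$,
$\CS=\{\{x\},\{y\}\}$, $C(x)=C(y)=c$ and $S^*=\{x\}$. Then $C^+=c$, whereas
$(c\oplus w)\upsub f^*=c\oplus c>c$.

(d) The cost of $S^*$ equals $w$ for all $\gamma$, so $S^*$ is optimal iff $w\le\gamma\oplus b$.
\end{proof}

\subsection{Example.}
Let $\oplus=A_6$, let $x,y,z,t$ have the costs $0.8$, $0.5$, $0.3$, $2$, and let $\CS$ consist of
$\{x,y\}$, $\{x,z\}$ and $\{t\}$. The first two trajectories are optimal, $b(x)=0.3$ and $w(x)=2$.
The stability interval of $x$ is $[0.7,2]$ for $\{x,y\}$ and $[0,2]$ for $\{x,z\}$. Thus the lower
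end depends on $S^*$. For the maximum, an example in which a decrease inside $S^*$ destroys
optimality is discussed in \cite[Section~4.2]{JT}.

\section{Tolerance functions.}\label{s:tol}

For a strict operation of addition, the tolerance function of \cite{CP} equals $C^+\upsub C(x)$ if
$x\in S^*$, and $-\bigl(C(x)\upsub\min\Gamma_{S^*}(x)\bigr)$ if $x\notin S^*$. Without strictness
this expression depends on $S^*$. For the maximum and two singleton trajectories of cost $1$, it
gives $1$ or $-1$ at the same element. The reason is that the costs $\gamma$ with
$\gamma\oplus b(x)=w(x)$ may fill an interval. We therefore measure the distance from $C(x)$ to this
whole interval.

\subsection{Definition.}
Put $t^-(x)=w(x)\losub b(x)$. Put $t^+(x)=w(x)\upsub b(x)$ if $b(x)\le w(x)$, and $t^+(x)=0$
otherwise. The {\em tolerance function\/} of problem \eqref{e:DO} is
$$T_C(x)=\bigl(t^-(x)\losub C(x)\bigr)-\bigl(C(x)\losub t^+(x)\bigr),\qquad x\in X.$$
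No optimal solution enters this definition. The next theorem extends
\cite[Theorems 6.2 and 6.7, Corollary~6.8]{CP}, under the same positivity convention as there.

\subsection{Theorem.}\label{t:tol}
{\em For strict $\oplus$ the function $T_C$ coincides with the tolerance function of\/ {\rm\cite{CP}}.
For arbitrary $\oplus$, if all costs are positive, then
$$\{x:T_C(x)>0\}=\cap\CS^*\qquad\mbox{and}\qquad\{x:T_C(x)\ge0\}=\cup\CS^*.$$
In particular, the optimal solution is then unique iff $T_C$ has no zeros.}

\begin{proof}
If $\oplus$ is strict, then $t^-(x)=t^+(x)$. By Theorem~\ref{t:int}, this number is $C^+\ge C(x)$
for $x\in S^*$ and $\min\Gamma_{S^*}(x)\le C(x)$ for $x\notin S^*$. The first assertion follows,
because the two subtractions agree where both are defined.

In general $t^-(x)\le t^+(x)$, so at most one of the two terms of $T_C(x)$ is nonzero. Thus
$T_C(x)>0$ iff $C(x)<t^-(x)$, that is, iff $C(x)\oplus b(x)<w(x)$. This says that every optimal
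solution contains $x$. Likewise, $T_C(x)<0$ iff $C(x)>t^+(x)$, that is, iff $C(x)\oplus b(x)>w(x)$;
here $C(x)>0$ is used in the case $b(x)>w(x)$. This says that no optimal solution contains $x$.
\end{proof}

\section{Stability boxes.}\label{s:box}

We now let all costs vary at once. The operation $\oplus$ may again be of either kind.

\subsection{Definition.}
Let $L\le U$ be cost functions on $X$, and let $B=\{C:L\le C\le U\}$ be the {\em box\/} between
them. A trajectory $S^*\in\CS$ is {\em stable on $B$} if it is optimal for every $C\in B$.

A {\em test set\/} for $(X,S^*,B)$ is a set $B_0\subset B$ with the following property: for every
set of trajectories $\CS\ni S^*$ on $X$, if $S^*$ is optimal for all $C\in B_0$, then it is stable
on $B$. We denote by $\tau(k)$ the least $n$ such that every triple $(X,S^*,B)$ with $|S^*|=k$ has a
test set of at most $n$ cost functions.

More generally, consider a deterministic procedure that knows $\oplus$, $X$, $S^*$ and $B$, but has
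access to $\CS\ni S^*$ only through a solver. The procedure may submit any cost functions, chosen
adaptively and not necessarily in $B$. For each of them the solver returns some optimal solution to
\eqref{e:DO}. We denote by $q(k)$ the least number of calls that always suffices to decide whether
$S^*$ is stable on $B$ when $|S^*|=k$. Only calls are counted. Clearly, $q(k)\le\tau(k)$.

We write $N(k)=\binom{k}{\lfloor k/2\rfloor}$.

\subsection{Theorem.}\label{t:box}
{\em Let $\oplus$ be an {\sf A}-operation and $k\ge1$.
\begin{itemize}
\item[\rm(a)] If $\oplus$ is nonsaturating, then $\tau(k)=\min\{k,|I|\}$. Moreover, $q(k)=k$ if
$\oplus=\max$, and $q(k)=1$ otherwise.
\item[\rm(b)] If $\oplus$ is saturating, then $\tau(k)=q(k)=N(k)$.
\end{itemize}}

The proof rests on three lemmas, in which $\oplus$ is an operation of addition and $(X,S^*,B)$ is
fixed. We say that a cost function $C$ {\em exposes\/} a nonempty set $S\subset X$ if
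$F_C(S)<F_C(S^*)$. We call $S$ a {\em rival\/} if some $C\in B$ exposes it. Thus $S^*$ is stable iff
$\CS$ contains no rival, and a subset of $B$ that exposes all rivals is a test set. For
$Y\subset S^*$, let $V_Y\in B$ be equal to $U$ on $Y$ and to $L$ elsewhere.

\subsection{Lemma.}\label{l:riv}
{\em A cost function $C$ exposes $S$ iff
\begin{equation}\label{e:exp}
F_C(S\setminus S^*)<F_C(S^*\setminus S)\quad\mbox{and}\quad F_C(S)<F_C(S^*\setminus S)\up.
\end{equation}
A nonempty set $S$ is a rival iff
\begin{equation}\label{e:riv}
F_L(S\setminus S^*)<F_U(S^*\setminus S)\quad\mbox{and}\quad F_L(S)<F_U(S^*\setminus S)\up.
\end{equation}}

\begin{proof}
The first assertion is Lemma~\ref{l:can} with $\gamma=F_C(S\cap S^*)$. For $C\in B$, condition
\eqref{e:exp} implies \eqref{e:riv} by monotonicity. Conversely, \eqref{e:riv} is \eqref{e:exp} for
$C=V_{S^*\setminus S}$.
\end{proof}

\subsection{Blocks.}\label{ss:bl}
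We partition $S^*$ into {\em blocks}. Each $x\in S^*$ with $U(x)\in I$ forms an {\em idempotent\/}
block $\{x\}$. The other blocks are the nonempty sets $P_K=\{x\in S^*:U(x)\in K\}$, where $K$ is a
component. They are called strict or saturating according to the type of $K$.

Let $S$ be a rival. Then $S^*\setminus S\ne\varnothing$ by \eqref{e:riv}. Choose
$x_0\in S^*\setminus S$ with the largest value of $U$, and {\em attach\/} $S$ to the block $P$
containing $x_0$. Put $T=P\setminus S$, so that $x_0\in T$, and put $\beta=U(x_0)\up$. If $P$ is
idempotent, then $F_U(S^*\setminus S)=U(x_0)=\beta$. If $P=P_K$, then $K=(\alpha,\beta)$, we have
$U\le\alpha$ on $(S^*\setminus S)\setminus P$, and so $F_U(S^*\setminus S)=F_U(T)\in(\alpha,\beta]$.
In both cases \eqref{e:riv} gives
\begin{equation}\label{e:att}
F_L(S\setminus S^*)<F_U(T)\quad\mbox{and}\quad F_L(S)<\beta=F_U(T)\up.
\end{equation}

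\subsection{Lemma.}\label{l:block}
{\em If a block $P$ is idempotent or strict, then $V_P$ exposes all rivals attached to $P$. If $P$
is saturating, then these rivals are exposed by a set of at most $N(|P|)$ cost functions from~$B$.}

\begin{proof}
Let $S$ be attached to $P$, with $T$ and $\beta$ as in \eqref{e:att}.

1. If $P=\{x_0\}$ is idempotent, then $V_P=L$ on $S$, so $F_{V_P}(S)<\beta\le F_{V_P}(S^*)$.

2. Let $P$ be strict and $V=V_P$. We have $L<\beta$ on $S$ and $U<\beta$ on $P$, so $F_V(S)<\beta$
by (C1). Also, $F_V(S\setminus S^*)=F_L(S\setminus S^*)$ and $F_V(S^*\setminus S)\ge F_U(T)$.
Hence \eqref{e:att} implies \eqref{e:exp} for $C=V$.

3. Let $P$ be saturating, with generator $g$, and let $p=|P|$. By \cite{BTK}, the subsets of $P$ can
be partitioned into $N(p)$ chains, so they are covered by $N(p)$ maximal chains. For each maximal
chain $\varnothing=Y_0\subset Y_1\subset\dots\subset Y_p=P$ we construct one $W\in B$ that exposes
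$S$ whenever $T$ belongs to the chain.

Put $W_j=V_{Y_j}$ for $j=0,\dots,p$, and interpolate linearly to obtain $W_t\in B$ for $0\le t\le p$.
Let $t_0$ be the least $t$ with $F_{W_t}(S^*)\ge\beta$, or let $t_0=p$ if there is no such $t$. Set
$W=W_{t_0}$. This function depends only on the chain. Suppose that $T=Y_j$; then $j\ge1$.

If $t_0<j$, then $W=L$ outside $T$, and in particular on $S$. Since $t_0<p$, we get
$F_W(S)=F_L(S)<\beta\le F_W(S^*)$.

Now let $t_0\ge j$, so that $W=U$ on $T$. For $t<t_0$ we have $F_{W_t}(S^*)<\beta$. Hence
$W_t<\beta$ on $S^*$, and $\sum_{x\in S^*}g(W_t(x))<g(\beta)$ by \eqref{e:gen}. As $t_0>0$, we may
let $t\uparrow t_0$ and obtain $W\le\beta$ on $S^*$ and
\begin{equation}\label{e:cap}
\sum_{x\in S^*}g(W(x))\le g(\beta).
\end{equation}
On $S\setminus S^*$ we have $W=L$. Since $F_L(S\setminus S^*)<F_U(T)$ and $F_U(T)\in(\alpha,\beta]$,
formula \eqref{e:gen} yields
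$$\sum_{y\in S\setminus S^*}g(W(y))=g\bigl(F_L(S\setminus S^*)\bigr)<g\bigl(F_U(T)\bigr)
\le\sum_{x\in S^*\setminus S}g(W(x)).$$
Adding the sum over $S\cap S^*$ and using \eqref{e:cap}, we find
$$\sum_{y\in S}g(W(y))<\sum_{x\in S^*}g(W(x))\le g(\beta).$$
By \eqref{e:gen}, $g(F_W(S))<g(F_W(S^*))$, so $W$ exposes $S$.
\end{proof}

The last lemma shows that, without saturation, the rivals are cut out by a linear inequality. Its
proof uses the standard encoding of a lexicographic order by rapidly growing weights. For a real
function $\omega$ on $X$ we write $\omega(Y)=\sum_{y\in Y}\omega(y)$.

\subsection{Lemma.}\label{l:lin}
{\em If $\oplus$ is nonsaturating, then there is a function $\omega:X\to[0,\infty)$ such that
$\omega(S)<\omega(S')$ whenever $S$ is a rival and $S'\subset X$ is a nonempty set that is not a rival.}

\begin{proof}
1. Let $\lambda$ be the largest idempotent not exceeding $F_L(S^*)$. We claim that a nonempty set
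$S$ is a rival iff at least one of the following conditions holds:
$$\mbox{(i)}\ \ F_L(S)<\lambda;\qquad
\mbox{(ii)}\ \ \max\{\lambda,F_L(S\setminus S^*)\}<F_U(S^*\setminus S).$$
If a rival violates (ii), then $F_U(S^*\setminus S)\le\lambda$ by the first inequality in
\eqref{e:riv}, and the second one gives (i). Conversely, (i) implies that $L$ exposes $S$. If (ii)
holds, then $\vep=F_U(S^*\setminus S)\up$ exceeds $\lambda$, so $\vep>F_L(S^*)\ge F_L(S\cap S^*)$
by the choice of $\lambda$. Also $\vep>F_L(S\setminus S^*)$. By (C2), $F_L(S)<\vep$, and
\eqref{e:riv} holds.

2. Put $V=V_{S^*}$ and $X'=\{x\in X:V(x)>\lambda\}$. Given $S$, let $Y=(S\setminus S^*)\cap X'$ and
$Z=(S^*\setminus S)\cap X'$. Since $\lambda$ is idempotent, (ii) is equivalent to $F_V(Y)<F_V(Z)$.

Put two elements of $X'$ in the same class if their values of $V$ are equal or lie in a common
component. Number the classes $X_1,X_2,\dots$ in increasing order of $V$. Define $\eta>0$ on $X'$ as
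follows. If $V(x)$ lies in a component $K$, let $\eta(x)=g_K(V(x))$. If $V(x)\in I$, let $\eta(x)=1$
for $x\in S^*$ and $\eta(x)=|X|$ for $x\notin S^*$. Suppose that $Y\cup Z\ne\varnothing$, and let
$X_r$ be the last class that meets $Y\cup Z$. Then
\begin{equation}\label{e:top}
F_V(Y)<F_V(Z)\quad\mbox{iff}\quad\eta(Y\cap X_r)<\eta(Z\cap X_r).
\end{equation}
Indeed, if $X_r$ corresponds to a component, this follows from \eqref{e:gen} with $g(\beta)=\infty$.
If it corresponds to an idempotent, then by (C2) both sides say that $Y\cap X_r=\varnothing$.

Multiply $\eta$ outside $S^*$ by $1+\delta$. There are finitely many sets $S$, so for small
$\delta>0$ the equivalence \eqref{e:top} persists, and its two sums are now never equal. Put
$\omega_0=M^i\eta$ on $X_i$ and $\omega_0=0$ outside $X'$. For large $M$, the difference
$\omega_0(S)-\omega_0(S^*)=\omega_0(Y)-\omega_0(Z)$ has the sign of $\eta(Y\cap X_r)-\eta(Z\cap X_r)$.
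Therefore (ii) holds iff $\omega_0(S)<\omega_0(S^*)$. This is also true if $Y\cup Z=\varnothing$,
when both conditions fail.

3. Let $\omega_1$ be the characteristic function of $\{x:L(x)\ge\lambda\}$. By (C2), condition (i)
holds iff $\omega_1(S)=0$. In that case $Y=\varnothing$, so $\omega_0(S)\le\omega_0(S^*)$. A nonempty
set $S'$ that is not a rival has $\omega_0(S')\ge\omega_0(S^*)$ and $\omega_1(S')\ge1$. Thus the pair
$(\omega_0,\omega_1)$ is lexicographically smaller at every rival than at $S'$, and
$\omega=\omega_0+\delta'\omega_1$ has the required property for small $\delta'>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:box}]
1. {\em A principle for lower bounds.} Suppose that $S^*$ is stable for a set of trajectories $\CS_0$,
and that $S_1,\dots,S_n$ are distinct rivals. Suppose also that, for every cost function, at most one
$S_j$ is strictly cheaper than all members of $\CS_0$. Then $q(k)\ge n$. Indeed, let the solver
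answer according to $\CS_0$. Each answer is incorrect for at most one of the families
$\CS_0\cup\{S_j\}$. After fewer than $n$ calls, one of these families is consistent with all answers,
and $S^*$ is not stable for it.

2. {\em Operations of multiplication.} Here $|I|=1$, and cancellation is allowed by
Section~\ref{ss:mult}. So $C$ exposes $S$ iff $F_C(S\setminus S^*)<F_C(S^*\setminus S)$, and
$V_{S^*}$ exposes all rivals. Thus $q(k)\le\tau(k)\le1$. For the lower bound take $X=S^*\cup\{y,z\}$
and $B=\{C\}$, where $C=e$ on $S^*$ and $C(y)<e=C(y)\oplus C(z)$. Step~1 applies with
$\CS_0=\{S^*,\{y,z\}\}$ and $S_1=\{y\}$. From now on $\oplus$ is an operation of addition.

3. {\em Upper bound in\/} (b). We have $N(p)+N(p')\le N(p+p')$ for $p,p'\ge1$. Indeed, the
$\lceil p/2\rceil$-subsets of a $p$-set and the $\lceil p'/2\rceil$-subsets of a disjoint $p'$-set
together form an antichain, which meets each of the $N(p+p')$ chains at most once. By
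Lemma~\ref{l:block}, there is a test set of size at most $\sum_PN(|P|)\le N(k)$, where the sum runs
over all blocks.

4. {\em Upper bounds in\/} (a). There are at most $k$ blocks and none is saturating, so
$\tau(k)\le k$ by Lemma~\ref{l:block}.

Suppose that $I$ is finite. Then there are exactly $|I|$ components. Replace $U$ by
$\max\{L,U-\delta\}$ with a small $\delta>0$. This shrinks the box, but by continuity each of the
finitely many rivals remains a rival. We may therefore assume that $U(x)\in I$ only if $U(x)=L(x)$.
We claim that the $|I|$ functions $V_{P_K}$, where $P_K$ may now be empty, expose all rivals. By
Lemma~\ref{l:block}, only a rival $S$ attached to an idempotent block $\{x_0\}$ needs attention. By
\eqref{e:att}, the idempotent $\beta=U(x_0)=L(x_0)$ is positive, so it is the right end of a
component $K$. For $V=V_{P_K}$ we have $V<\beta$ on $S$, and (C1) gives $F_V(S)<\beta\le F_V(S^*)$.
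Hence $\tau(k)\le|I|$.

If $\oplus\ne\max$, there is a strict component $(\alpha,\beta)$, and its generator $g$ maps
$[\alpha,\beta)$ onto $[0,\infty)$. Take $\omega$ from Lemma~\ref{l:lin}, and submit the cost function
$C:X\to[\alpha,\beta)$ with $g\circ C=\omega$. By \eqref{e:gen}, the solver returns a trajectory
minimizing $\omega$. This trajectory is a rival iff $\CS$ contains a rival, and whether it is one can
be read off from \eqref{e:riv}. Hence $q(k)\le1$.

5. {\em Lower bounds in\/} (a). Let $m=\min\{k,|I|\}$. Choose idempotents $0=i_1<\dots<i_m$ and put
$i_{m+1}=i_m+1$. Let $S^*=\{x_1,\dots,x_k\}$ and $X=S^*\cup\{y_1,\dots,y_m,z\}$. For $j\le m$, the cost
of $x_j$ ranges over $[0,i_{j+1}]$ and the cost of $y_j$ is fixed at $i_j$. The remaining $x_j$ have
cost $0$, and $z$ has the fixed cost $F_U(S^*)$. Then $S^*$ is stable for
$\CS_0=\{S^*,X\setminus S^*\}$. Each $S_j=(S^*\setminus\{x_j\})\cup\{y_j\}$ with $j\le m$ is a rival,
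since $V_{\{x_j\}}$ exposes it. The family $\CS_0\cup\{S_j\}$ shows that every test set contains a
function exposing $S_j$.

If $C\in B$ exposes $S_l$, then $C(x_l)>i_l$ by monotonicity. For $j<l$ we have $C(x_j)\le i_l$, so
$C(x_j)\oplus C(x_l)=C(x_l)$ and
$$F_C(S^*)=F_C(S^*\setminus\{x_j\})\le F_C(S_j).$$
Thus no $C\in B$ exposes two of the sets $S_j$, and $\tau(k)\ge m$.

Step~1 with the single rival $S_1$ gives $q(k)\ge1$; this part of the argument is valid for
saturating operations too. If $\oplus=\max$, then $m=k$. In this case an arbitrary cost function can
expose $S_j$ only if $x_j$ is the unique most expensive element of $S^*$. So step~1 gives $q(k)\ge k$.

6. {\em Lower bound in\/} (b). The case $k=1$ is covered by step~5. Let $k\ge2$ and
$h=\lfloor k/2\rfloor$. Take a saturating component $(\alpha,\beta)$, and scale its generator so that
$g(\beta)=4h$. Let $S^*=\{x_1,\dots,x_k\}$ and $X=S^*\cup\{y_1,\dots,y_k,z\}$. The box $B$ consists of
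all $C:X\to[\alpha,\beta]$ with
$$0\le g(C(x_i))\le4,\qquad g(C(y_i))=2,\qquad g(C(z))=2h-1.$$
For $J\subset\{1,\dots,k\}$ put $S_J=\{x_i:i\notin J\}\cup\{y_i:i\in J\}\cup\{z\}$. If $C\in B$
exposes $S_J$, then \eqref{e:gen} forces
$$2|J|+2h-1<4h\qquad\mbox{and}\qquad2|J|+2h-1<4|J|,$$
that is, $|J|=h$. Conversely, let $|J|=h$ and $C=V_{\{x_i:i\in J\}}$. Then $g(F_C(S_J))=4h-1$ and
$g(F_C(S^*))=4h$, so $S_J$ is a rival.

The family $\CS_0=\{S^*\}\cup\{S_J:|J|\ne h\}$ contains $S^*$ and $X\setminus S^*$, so it is a set of
trajectories. It contains no rival. Let $C$ be any cost function, and suppose that some $S_J$ with
$|J|=h$ is strictly cheaper than all members of $\CS_0$. Exchanging $x_i$ and $y_i$ turns $S_J$ into a
member of $\CS_0$. By monotonicity, $C(y_i)<C(x_i)$ for $i\in J$ and $C(x_i)<C(y_i)$ for $i\notin J$.
Hence $J$ is determined by $C$, and step~1 gives $q(k)\ge\binom kh=N(k)$. Together with step~3 and
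$q(k)\le\tau(k)$, this proves (b).
\end{proof}

\subsection{Remarks.}
(a) For the four operations of Section~\ref{ss:ex}, the values of $\tau(k)$ are $1$, $k$,
$\min\{k,2\}$ and $N(k)$, and the values of $q(k)$ are $1$, $k$, $1$ and $N(k)$.

(b) For a nonsaturating operation, the at most $k$ functions $V_P$ are explicit vertices of the box.
To write them down one only has to locate the numbers $U(x)$ among the components. They generalize
the known test functions for the sum and the maximum mentioned in the Introduction. We make no claim
about the size of the weights in Lemma~\ref{l:lin}.

(c) In step~6, $S^*$ is the unique optimal solution for $L$. So the exponential lower bound holds
even if the optimal solution is unique and costs are only allowed to increase.

\section{The stability radius.}\label{s:rad}

The {\em stability radius\/} of $S^*\in\CS^*$ is the supremum of all $r\ge0$ such that $S^*$ is
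stable on the box with $L=\max\{C-r,0\}$ and $U=C+r$. By continuity, the radius is at least $r$ iff
$S^*$ is stable on this box. We show that saturation causes hardness also for these special boxes and
for an explicitly given set of trajectories.

\subsection{Theorem.}\label{t:hard}
{\em Let $\oplus=A_6$, let $\CS$ be the set of vertex covers of a bipartite graph with vertex set $X$
and at least one edge, and let the costs be rational.
\begin{itemize}
\item[\rm(a)] An optimal solution $S^*$ and all intervals $\Gamma_{S^*}(x)$ can be computed in
polynomial time.
\item[\rm(b)] It is strongly coNP-complete to decide whether the stability radius of $S^*$ is at least
a given rational number $r$, even if $S^*$ is the unique optimal solution.
\end{itemize}}

\begin{proof}
(a) Both colour classes are covers, so $\CS$ is a set of trajectories. We have
$$F_C(S)=\max\Bigl\{\max_{y\in S}C(y),\ \min\Bigl\{1,\sum_{y\in S}C(y)\Bigr\}\Bigr\}.$$
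A cover of minimum total cost is found by a minimum cut computation. If its total cost is below $1$,
it is optimal. Otherwise $F_C(S)=\max\{1,\max_{y\in S}C(y)\}$ for all covers, and an optimal cover is
found by trying all thresholds. Since supersets of covers are covers, $b(x)$ is the optimal value for
$C_{x,0}$. The number $w(x)$ is the optimal value for $C_{x,\gamma}$ when $\gamma$ exceeds $1$ and all
other costs. Now Theorem~\ref{t:int} gives the intervals.

(b) A cover satisfying \eqref{e:riv} certifies a negative answer, so the problem is in coNP. We reduce
the clique problem to its complement. Let $G$ be a graph with vertex set $Q$ and edge set
$E\ne\varnothing$, and let $h\ge3$. Consider the bipartite incidence graph of $G$ on $X=Q\cup E$. Put
$$s=h(h-1)-1,\qquad D=hs+1,\qquad r=2h/D,$$
and let $C=0$ on $E$ and $C=(s+2h)/D$ on $Q$. All numerators and denominators are polynomially
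bounded, and $S^*=E$ is the unique optimal cover. The box of radius $r$ has $L=0$ and $U=2h/D<1$ on
$E$, and $L=s/D<1$ on $Q$.

For $S\subset X$ put $R=S\cap Q$ and $T=E\setminus S$. Then $S$ is a cover iff every edge in $T$ has
both ends in $R$. Moreover,
$$F_L(S)=F_L(S\setminus S^*)=\min\{1,s|R|/D\},\qquad F_U(S^*\setminus S)=\min\{1,2h|T|/D\}.$$
By Lemma~\ref{l:riv}, a cover $S$ is a rival iff
\begin{equation}\label{e:cl}
|R|\le h\qquad\mbox{and}\qquad s|R|<2h|T|.
\end{equation}
If $R$ is a clique of size $h$ and $T$ is its edge set, then \eqref{e:cl} holds. Conversely, let a
cover satisfy \eqref{e:cl}. Then $T\ne\varnothing$, and so $R\ne\varnothing$. From
$2|T|\le|R|(|R|-1)$ we get $s<h(|R|-1)$, whence $|R|=h$. Now \eqref{e:cl} gives $2|T|\ge h(h-1)$, so
$R$ is a clique. Thus the stability radius is smaller than $r$ iff $G$ has a clique of size $h$.
\end{proof}

\end{document}
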